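# Realized Losses Are Enough: A Short Regret Proof for Online Deferral with Corrected Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that corrects purchased expert answers must evaluate each expert from losses incurred while the correction is still being trained. Montreuil, Carlier, Ng and Ooi (2026) prove that their Response-Aware UCB policy nevertheless has pseudo-regret $O(\sqrt T\log((T+1)/\delta))$ with probability $1-\delta$. Their proof converts realized excess losses into a logarithmic bound on conditional excess risks and combines it with a self-normalized inequality for vector martingales. We give a shorter proof that needs neither step. One deterministic least-squares inequality handles the response fit and both risk regressions. The concavity that justifies pooling also controls the effect of response errors on the risk estimate. The algorithm, assumptions and calibration constants are unchanged. The only probabilistic tools are Hoeffding's lemma and Ville's inequality.

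## 1 Introduction

In learning to defer, a router decides when an expert's answer should replace an internal prediction (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2026) allow an online router to correct the answer it buys. A miscalibrated sensor, for example, may justify its fee once its offset is removed. The router must then estimate the risk of the *best* correction while observing the loss of its *current* one.

Write $Z_t$ for the observed normalized loss and $Z_t^*$ for the loss of the best correction on the same answer and outcome. The risk regression receives the label

$$Z_t=Z_t^*+X_t,$$

where $Z_t^*$ has the desired conditional mean. Online learning bounds $\sum_tX_t$ by $O(\log T)$ on every path. The difficulty is that $X_t$ takes both signs and enters the regression with varying coefficients, which could destroy the cancellation in this sum. Montreuil et al. therefore first prove a logarithmic bound on the sum of the conditional means of $X_t$.

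We work with $X_t$ directly. (i) A single least-squares inequality bounds $\sum_tX_t$ and reduces both risk-estimation errors to scalar sums. (ii) A tangent-line argument shows that multiplying the $X_t$ by predictable coefficients in $[-1,1]$ adds only $O(\log(1/\delta))$ to the bound on their sum. (iii) These two facts give the main theorem of Montreuil et al. in full, for the exploration bonus and weight threshold that they prescribe.

## 2 Related work

**Learning to defer.** The model, algorithm and theorem belong to Montreuil et al. (2026), whose Appendix D is the only earlier proof we know. Like them, we use optimism, the log-determinant bound and the standard exponential-weights comparison (Cesa-Bianchi and Lugosi, 2006). The sample weights and the way weighted widths are summed are due to He et al. (2022).

**Online regression and confidence sets.** Lemma A.1 is a version, for convex domains, of a ridge identity implicit in Azoury and Warmuth (2001) and stated by Zhdanov and Kalnishkan (2011). The latter deduce a regret bound from it in the way we do. The shrunken forecast in Lemma A.3 is the Vovk–Azoury–Warmuth device (Vovk, 2001; Azoury and Warmuth, 2001). Deriving confidence sets from regret inequalities is an established method (Dekel et al., 2012; Abbasi-Yadkori et al., 2012; Clerico et al., 2025), and Chen et al. (2026) discuss its connection to self-normalization. Truncation followed by induction goes back to Dani et al. (2008). Tani and Futami (2026) also treat corruption inside an online error recursion, where they bound it in absolute value.

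**Exp-concavity.** Inequality (12) below is the central condition, which is known to hold for exp-concave losses on convex classes (van Erven et al., 2015; Mehta, 2017, Lemma 1). Our observation is that applying it with a rate determined by the risk regression removes the need for a fast bound on conditional excess risk. We prove each of these ingredients in the form used.

## 3 Background

Let $(\mathcal F_t)$ be a filtration and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A round-$t$ quantity is *predictable* if it is $\mathcal F_t$-measurable. We write $\|v\|_V^2=v^\top Vv$ and use two classical facts.

**Hoeffding's lemma** (Hoeffding, 1963). If $\xi$ takes values in an interval of length $l$ and $\kappa$ is $\mathcal F_t$-measurable, then

$$\mathbb E_t\exp\{\kappa(\xi-\mathbb E_t\xi)-\kappa^2l^2/8\}\le1.\tag{1}$$

**Ville's inequality** (Ville, 1939). Suppose $U_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E_te^{U_t}\le1$. Then $\exp(\sum_{s\le t}U_s)$ is a nonnegative supermartingale, so with probability at least $1-\zeta$,

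$$\sum_{s\le t}U_s\le\log(1/\zeta)\quad\text{for all }t.\tag{2}$$

## 4 Protocol and comparator

Sections 4–6 recall the setting and theorem of Montreuil et al. (2026).

**Protocol.** Before round $t$, the history $\mathcal F_t$ specifies an internal prediction $h_t$, available experts $\mathcal E_t\subseteq\{1,\dots,K\}$ and fees $\beta_{t,j}\ge0$. The hidden outcome and answers satisfy $|Y_t-h_t|\le R$ and $|M_{t,j}-h_t|\le D$. Querying does not alter their conditional law. The learner predictably selects $I_t=0$ or an expert $I_t$ in $\mathcal A_t=\{j\in\mathcal E_t:\beta_{t,j}<R^2\}$. The outcome and the purchased answer, if any, enter $\mathcal F_{t+1}$.

**Response class.** Put $G=R+D$, $y_{t,j}=(Y_t-M_{t,j})/G\in[-1,1]$ and $\phi_{t,j}=\phi_q(M_{t,j}-h_t)\in\mathbb R^{q+1}$. Here $\phi_q$ is a fixed scaled Legendre dictionary, about which we use only $\|\phi_{t,j}\|_2\le1$. When querying $j$, the learner fixes a predictable $a_t$ in the unit ball $\mathbb B_q\subset\mathbb R^{q+1}$ and predicts $\widehat Y_t=M_{t,j}+Ga_t^\top\phi_{t,j}$. Otherwise $\widehat Y_t=h_t$. Its cost is $C_t=(Y_t-\widehat Y_t)^2+\beta_{t,I_t}$, with $\beta_{t,0}=0$. On a query to $j$, define

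$$f_t(a)=\tfrac14(y_{t,j}-a^\top\phi_{t,j})^2,\qquad Z_t=f_t(a_t).$$

Then $f_t$ maps $\mathbb B_q$ into $[0,1]$. On free rounds set $f_t\equiv0$ and $Z_t=0$.

**Oracle and regret.** The free and optimal queried risks are

$$L_t^0=\mathbb E_t(Y_t-h_t)^2,\qquad W_{t,j}^*=G^2\min_{a\in\mathbb B_q}\mathbb E_t(y_{t,j}-a^\top\phi_{t,j})^2.$$

With $m_{t,0}=L_t^0$ and $m_{t,j}=W_{t,j}^*+\beta_{t,j}$, the pseudo-regret is

$$\operatorname{Reg}_T=\sum_{t=1}^T(\mathbb E_tC_t-C_t^*),\qquad C_t^*=\min_{i\in\{0\}\cup\mathcal A_t}m_{t,i}.$$

## 5 Response-Aware UCB

The policy uses predictable features $\ell_{t,j}\in\mathbb R^{d_\ell}$, $x_t^0\in\mathbb R^{d_0}$ and $c_{t,j}\in\mathbb R^{d_*}$, each of norm at most one.

### 5.1 Learning the response

**Response fits.** For $\lambda_I>0$, expert $j$ has the proposal $a^H_{t,j}=\Theta_{t,j}^\top\ell_{t,j}\in\mathbb B_q$, where

$$\Theta_{t,j}=\operatorname*{arg\,min}_{\|\Theta\|_F\le1}\Big\{\lambda_I\|\Theta\|_F^2+\sum_{s<t:\,I_s=j}(y_{s,j}-\ell_{s,j}^\top\Theta\phi_{s,j})^2\Big\}.$$

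This matrix has $p_I=d_\ell(q+1)$ entries. A ridge fit shared by all experts supplies, after projection, a second proposal $a^P_{t,j}$. The proof allows any predictable $a^P_{t,j}\in\mathbb B_q$.

**Pooling.** A query to $j$ deploys $a_t=w^H_{t,j}a^H_{t,j}+w^P_{t,j}a^P_{t,j}$. Both weights start at $1/2$ and change only when $j$ is queried. They are then multiplied by $e^{-\eta f_t(a^H_{t,j})}$ and $e^{-\eta f_t(a^P_{t,j})}$, respectively, and renormalized. The rate satisfies $0<\eta\le1/2$.

### 5.2 Choosing an action

**Risk estimates.** Set $c_{t,0}=0$ and $c_t=c_{t,I_t}$, so that free rounds contribute nothing to the queried regression. For fixed positive-definite priors $\Lambda_0,\Lambda_*$, let

$$
\begin{aligned}
V_t^0&=\Lambda_0+\sum_{s<t}x_s^0(x_s^0)^\top,&\widehat\theta_t^0&=(V_t^0)^{-1}\sum_{s<t}x_s^0(Y_s-h_s)^2/R^2,\\
V_t^*&=\Lambda_*+\sum_{s<t}\omega_sc_sc_s^\top,&\widehat\theta_t^*&=(V_t^*)^{-1}\sum_{s<t}\omega_sc_sZ_s.
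\end{aligned}
$$

The widths are $u_{t,i}=\|c_{t,i}\|_{(V_t^*)^{-1}}$ and $u_t=u_{t,I_t}$. The sample weight is $\omega_t=\min\{1,\tau/u_t\}$, with $\omega_t=1$ if $u_t=0$.

**Acquisition.** Put $\widehat L_t^0=R^2\operatorname{clip}_{[0,1]}((x_t^0)^\top\widehat\theta_t^0)$. With ties broken in a public order, $I_t$ minimizes the index

$$J_{t,0}=\widehat L_t^0,\qquad J_{t,j}=4G^2(c_{t,j}^\top\widehat\theta_t^*-\alpha u_{t,j})+\beta_{t,j}\quad(j\in\mathcal A_t).$$

This is the original rule, which maximizes the score $\widehat L_t^0-J_{t,i}$.

## 6 Theory

### 6.1 Model assumptions

The following conditions are imposed almost surely, for all $t$ and $j\in\mathcal A_t$.

**Assumption 6.1 (Optimal responses).** There are fixed matrices $\Theta_j^*$ with $\|\Theta_j^*\|_F\le1$ such that $(\Theta_j^*)^\top\ell_{t,j}$ attains the minimum defining $W_{t,j}^*$.

**Assumption 6.2 (Linear risks).** There are fixed vectors with $\|\theta_0^*\|_{\Lambda_0}\le Q_0$ and $\|\theta_*\|_{\Lambda_*}\le Q_*$, for known $Q_0,Q_*$, such that

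$$L_t^0=R^2(x_t^0)^\top\theta_0^*,\qquad W_{t,j}^*=4G^2c_{t,j}^\top\theta_*.$$

### 6.2 Confidence calibration

Fix $T\ge1$ and $\delta\in(0,1)$, and abbreviate

$$\iota=\log(3/\delta),\qquad\Gamma(d,\lambda)=d\log\Big(1+\frac T{d\lambda}\Big),\qquad\Gamma_I=\Gamma(Kp_I,\lambda_I).$$

For $v\in\{0,*\}$, let $\lambda_v=\lambda_{\min}(\Lambda_v)$, $\Gamma_v=\Gamma(d_v,\lambda_v)$ and $\mathcal H_v=(1+1/\lambda_v)\Gamma_v$. In this notation, the constants of Montreuil et al. are

$$
\begin{gathered}
B_v=\tfrac12\sqrt{\Gamma_v+2\iota}+Q_v,\qquad
\overline E_T=2\Big[K\lambda_I+8\Gamma_I+\frac{4K\log2}\eta\Big]+64\iota,\\
\tau=4B_*/\overline E_T,\qquad\alpha=2B_*.
\end{gathered}\tag{3}
$$

### 6.3 Regret guarantee

**Theorem 6.3 (Montreuil et al., 2026).** *Under the protocol of Section 4 and Assumptions 6.1 and 6.2, Response-Aware UCB with calibration (3) satisfies, with probability at least $1-\delta$,*

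$$\operatorname{Reg}_T\le C_{\rm prob}\Big\{\sqrt T\log\frac{T+1}\delta+\log\frac{T+1}\delta\Big\}.\tag{4}$$

*The finite constant $C_{\rm prob}$ is determined by $R,D,K,\eta,Q_0,Q_*$, the dimensions, the regularizers and the priors. It is independent of $T$ and $\delta$.*

**Proof idea.** Lemma A.1 bounds the squared queried-risk estimation error by a scalar sum. After Hoeffding's lemma removes the noise, what remains is $B_*^2+2\sum_sb_sX_s$ with predictable $b_s$. For a predictable $\gamma_s\in[-1,1]$, write

$$\sum_s\gamma_sX_s=\sum_sX_s+\sum_s(1-\gamma_s)(-X_s).$$

The first sum on the right is the response learner's regret. The second is its nonnegatively weighted gain over the *optimal* response, and exp-concavity makes a large gain unlikely. Rescaling $b_s$ into $[-1,1]$ gives the confidence radius $2B_*$, and optimism finishes the argument. The complete proof is in Appendix A.

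**Comparison with the original proof.** The table lists the steps that are replaced.

| Step | Montreuil et al. (2026) | This paper |
|---|---|---|
| Response fit | Leader comparison and update stability | Lemma A.1 |
| Regression noise | Imported vector inequality (Abbasi-Yadkori et al., 2011) | Lemma A.1 again, with (1) |
| Response error | Second-moment bound, Bernstein-type conversion, bias-vector estimate | A tangent line and a scalar induction |
| Oracle comparison | Four cases | One index inequality |

## 7 Conclusion

The regret theorem for Response-Aware UCB follows from realized loss comparisons and scalar concentration. As in the original, answer distributions may be singular, optimal responses may lie on the boundary, and the shared model may be wrong. Montreuil et al. also state a logarithmic bound on conditional response error, a query-count refinement and an extension to approximate models. We neither use nor reprove those separate results.

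**AI use statement.** An AI model wrote this paper, including its proofs.

## Appendix A. Proof of the routing guarantee

On a query to $j$, put $a_t^*=(\Theta_j^*)^\top\ell_{t,j}$ and $a_t^H=a^H_{t,j}$. On free rounds, set $a_t=a_t^*=a_t^H=0$. Define $Z_t^*=f_t(a_t^*)\in[0,1]$ and $X_t=Z_t-Z_t^*\in[-1,1]$. Both are $\mathcal F_{t+1}$-measurable. Since $I_t$ is predictable, the two assumptions give, on every round,

$$\mathbb E_tZ_t^*=c_t^\top\theta_*,\qquad\mathbb E_tC_t=m_{t,I_t}+4G^2\,\mathbb E_tX_t.\tag{5}$$

### A.1 One inequality for least squares

**Lemma A.1 (Least-squares error).** *Let $\mathcal C\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $\Lambda\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$. Given $(z_t,y_t)_{t\le T}$ with $\|z_t\|_2\le1$, let $\theta_t$ minimize*

$$F_t(\theta)=\|\theta\|_\Lambda^2+\sum_{s<t}(y_s-z_s^\top\theta)^2$$

*over $\mathcal C$. Put $V_t=\Lambda+\sum_{s<t}z_sz_s^\top$, $n_t=\|z_t\|_{V_t^{-1}}^2$ and $k_t=n_t/(1+n_t)$. For every $\theta\in\mathcal C$ and $t\le T+1$,*

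$$\|\theta_t-\theta\|_{V_t}^2\le\|\theta\|_\Lambda^2+\sum_{s<t}\big[(y_s-z_s^\top\theta)^2-(1-k_s)(y_s-z_s^\top\theta_s)^2\big].\tag{6}$$

*Moreover,*

$$\sum_{t\le T}k_t\le\Gamma(d,\lambda),\qquad\sum_{t\le T}n_t\le(1+1/\lambda)\Gamma(d,\lambda).\tag{7}$$

*Proof.* The quadratic $F_t$ has Hessian $2V_t$, so first-order optimality gives

$$F_t(\theta)-F_t(\theta_t)\ge\|\theta-\theta_t\|_{V_t}^2\qquad(\theta\in\mathcal C).\tag{8}$$

Consequently,

$$F_{s+1}(\theta_{s+1})-F_s(\theta_s)\ge\|\theta_{s+1}-\theta_s\|_{V_s}^2+(y_s-z_s^\top\theta_{s+1})^2\ge\frac{(y_s-z_s^\top\theta_s)^2}{1+n_s}.$$

The last step is Cauchy–Schwarz applied to

$$|y_s-z_s^\top\theta_s|\le\sqrt{n_s}\,\|\theta_{s+1}-\theta_s\|_{V_s}+|y_s-z_s^\top\theta_{s+1}|.$$

Summing and using $F_1\ge0$ gives $F_t(\theta_t)\ge\sum_{s<t}(1-k_s)(y_s-z_s^\top\theta_s)^2$. Substitution in (8) proves (6).

Next, $k_t\le\log(1+n_t)=\log(\det V_{t+1}/\det V_t)$. These logarithms sum to $\log\det(\Lambda^{-1/2}V_{T+1}\Lambda^{-1/2})$. That matrix has trace at most $d+T/\lambda$, so the AM–GM inequality bounds the sum by $\Gamma(d,\lambda)$. Finally, $n_t=(1+n_t)k_t\le(1+1/\lambda)k_t$. ∎

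### A.2 Pooling and realized response error

Set $A=K\lambda_I/4+\Gamma_I+K\log2/\eta$. By (3), $A+8\iota\le\overline E_T/8$.

**Lemma A.2 (Response error with predictable multipliers).**

*(a) On every path, $\sum_{s\le t}X_s\le A$ for all $t\le T$.*

*(b) Fix a predictable sequence $\gamma_t\in[-1,1]$. With probability at least $1-\delta/6$, $\sum_{s\le t}\gamma_sX_s\le\overline E_T/8$ for all $t\le T$.*

*Proof.* For $\sigma\in[0,1/2]$, the second derivative of $e^{-\sigma x^2}$ is $2\sigma(2\sigma x^2-1)e^{-\sigma x^2}$, which is nonpositive on $[-1,1]$. Hence

$$a\mapsto e^{-\sigma f_t(a)}\ \text{ is concave on }\mathbb B_q.\tag{9}$$

**Fitting.** Stack $(\Theta_1,\dots,\Theta_K)$ into a vector $\theta\in\mathbb R^{Kp_I}$. Take $\mathcal C$ to be the product of the $K$ unit balls and $\Lambda=\lambda_I\mathrm{Id}$. On a query to $j$, set $y_t=y_{t,j}$ and define $z_t$ by $z_t^\top\theta=\ell_{t,j}^\top\Theta_j\phi_{t,j}$, so that $\|z_t\|_2\le1$. On free rounds set both to zero.

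The objective of Lemma A.1 separates over experts, so its minimizer is $(\Theta_{t,j})_j$. Apply (6) at $(\Theta_j^*)_j$, discard its nonnegative left side and divide by four. Since $f_s\le1$, (7) gives

$$\sum_{s\le t}\big[f_s(a_s^H)-Z_s^*\big]\le\frac{K\lambda_I}4+\sum_{s\le t}k_sf_s(a_s^H)\le\frac{K\lambda_I}4+\Gamma_I.\tag{10}$$

**Pooling.** On a query to $j$, (9) shows that the normalizer of the weight update is at most $e^{-\eta Z_s}$. Thus

$$Z_s-f_s(a_s^H)\le\eta^{-1}\log(w^H_{s+1,j}/w^H_{s,j}).\tag{11}$$

For each expert, the right sides telescope to at most $\log2/\eta$. Adding (10) proves (a).

**Multipliers.** Put $\sigma_t=(1-\gamma_t)/4\in[0,1/2]$. The concave function in (9) lies below its tangent at $a_t^*$, so

$$e^{-\sigma_tX_t}\le1-\sigma_t\nabla f_t(a_t^*)^\top(a_t-a_t^*).$$

By Assumption 6.1, $a_t^*$ minimizes the quadratic $\mathbb E_tf_t$ over $\mathbb B_q$. Since $a_t\in\mathbb B_q$ is predictable, $\mathbb E_t[\nabla f_t(a_t^*)^\top(a_t-a_t^*)]\ge0$. Therefore

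$$\mathbb E_te^{-\sigma_tX_t}\le1.\tag{12}$$

Apply (2), noting that $\log(6/\delta)\le2\iota$. With probability at least $1-\delta/6$, for all $t\le T$,

$$\sum_{s\le t}\gamma_sX_s=\sum_{s\le t}X_s-4\sum_{s\le t}\sigma_sX_s\le A+8\iota\le\overline E_T/8.\qquad∎$$

### A.3 Risk confidence from realized losses

**Lemma A.3 (Risk confidence).** *With probability at least $1-5\delta/6$, for all $t\le T$,*

$$\|\widehat\theta_t^0-\theta_0^*\|_{V_t^0}\le B_0,\qquad r_t:=\|\widehat\theta_t^*-\theta_*\|_{V_t^*}\le2B_*.$$

*Proof.* Write $\mu_t=c_t^\top\theta_*=\mathbb E_tZ_t^*\in[0,1]$ and $\widehat\mu_t=c_t^\top\widehat\theta_t^*$.

**Reduction to a scalar sum.** Apply Lemma A.1 on $\mathbb R^{d_*}$, with prior $\Lambda_*$ and data $(\sqrt{\omega_t}c_t,\sqrt{\omega_t}Z_t)$. Then $n_t=\omega_tu_t^2$ and

$$r_t^2\le Q_*^2+\sum_{s<t}\omega_s\big[(Z_s-\mu_s)^2-(1-k_s)(Z_s-\widehat\mu_s)^2\big].\tag{13}$$

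Shrink the forecast toward $1/2$, and denote its error and weighted error by

$$g_s=(1-k_s)\widehat\mu_s+k_s/2-\mu_s,\qquad b_s=\omega_sg_s.$$

Both are predictable. Convexity of the square and $|Z_s-1/2|\le1/2$ give

$$(Z_s-\mu_s-g_s)^2\le(1-k_s)(Z_s-\widehat\mu_s)^2+k_s/4.$$

Since $0<\omega_s\le1$, the $s$th summand of (13) is at most

$$\omega_s\big[k_s/4+2g_s(Z_s-\mu_s)-g_s^2\big]\le k_s/4+\big[2b_s(Z_s^*-\mu_s)-b_s^2\big]+2b_sX_s.$$

**Noise.** By (1) with $\kappa=4b_s$, the variable $U_s=2[2b_s(Z_s^*-\mu_s)-b_s^2]$ satisfies $\mathbb E_se^{U_s}\le1$. By (2) and (7), with probability at least $1-\delta/3$, for all $t\le T$,

$$r_t^2\le Q_*^2+\frac{\Gamma_*}4+\frac\iota2+2\sum_{s<t}b_sX_s\le B_*^2+2\sum_{s<t}b_sX_s.\tag{14}$$

The same calculation applies to the free regression, with features $x_s^0$, unit weights, and $(Y_s-h_s)^2/R^2$ in place of both $Z_s$ and $Z_s^*$. The last sum then vanishes, which proves the free-risk bound with failure probability $\delta/3$.

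**Response error.** Return to the queried regression. Apply Lemma A.2(b) to the predictable sequence

$$\gamma_s=\operatorname{clip}_{[-1,1]}\big(b_s/(3\tau B_*)\big).$$

Work on the intersection of its event with the two noise events, which has probability at least $1-5\delta/6$.

We have $k_s=n_s/(1+n_s)\le\sqrt{n_s}/2\le u_s/2$, and hence

$$|b_s|\le\omega_s\big(|\widehat\mu_s-\mu_s|+k_s/2\big)\le\omega_su_s(r_s+1/4)\le\tau(r_s+1/4).$$

Suppose $r_s\le2B_*$ for every $s<t$, which is vacuous for $t=1$. Because $B_*\ge1/4$, we get $|b_s|\le3\tau B_*$, so $b_s=3\tau B_*\gamma_s$ for these $s$. Now (14) and $\tau\overline E_T=4B_*$ give

$$r_t^2\le B_*^2+6\tau B_*\cdot\overline E_T/8=4B_*^2.$$

Induction on $t$ completes the proof. ∎

### A.4 Proof of the routing theorem

*Proof of Theorem 6.3.* Apply (1) and (2) to $U_t=\kappa(\mathbb E_tX_t-X_t)-\kappa^2/2$ with $\kappa=2\sqrt{\iota/T}$. Together with Lemma A.2(a), this gives, with probability at least $1-\delta/6$,

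$$\sum_{t\le T}\mathbb E_tX_t\le A+T\kappa/2+2\iota/\kappa=A+2\sqrt{T\iota}.\tag{15}$$

We work on the event where (15) and Lemma A.3 both hold. It has probability at least $1-\delta$.

**One-round comparison.** Put $\varepsilon_t=R^2B_0\|x_t^0\|_{(V_t^0)^{-1}}$. Lemma A.3 and Cauchy–Schwarz give $|c_{t,j}^\top(\widehat\theta_t^*-\theta_*)|\le\alpha u_{t,j}$. They also give $|\widehat L_t^0-L_t^0|\le\varepsilon_t$, because the target $L_t^0/R^2$ lies in the clipping interval. Thus every $i\in\{0\}\cup\mathcal A_t$ satisfies

$$-\varepsilon_t\le m_{t,i}-J_{t,i}\le\varepsilon_t+16G^2B_*u_{t,i}.$$

Since $I_t$ minimizes the index, (5) yields

$$\mathbb E_tC_t-C_t^*\le2\varepsilon_t+16G^2B_*u_t+4G^2\,\mathbb E_tX_t.\tag{16}$$

**Summing widths.** With $n_t=\omega_tu_t^2$, we have $u_t=\sqrt{n_t}$ if $\omega_t=1$ and $u_t=n_t/\tau$ otherwise. By (7) and Cauchy–Schwarz,

$$\sum_{t\le T}u_t\le\sqrt{T\mathcal H_*}+\mathcal H_*/\tau,\qquad\sum_{t\le T}\varepsilon_t\le R^2B_0\sqrt{T\mathcal H_0}.$$

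Summing (16) and using (15), $\tau=4B_*/\overline E_T$ and $4A\le\overline E_T$, we obtain

$$\operatorname{Reg}_T\le2R^2B_0\sqrt{T\mathcal H_0}+G^2\Big[16B_*\sqrt{T\mathcal H_*}+(4\mathcal H_*+1)\overline E_T+8\sqrt{T\iota}\Big].\tag{17}$$

**Horizon dependence.** Let $\mathcal L=\log((T+1)/\delta)\ge\log2$. Then $\iota\le2\mathcal L$ and $\Gamma(d,\lambda)\le\max\{d,1/\lambda\}\log(T+1)$. Hence $B_0^2$, $B_*^2$ and $\overline E_T$ are $O(\mathcal L)$, while $\mathcal H_0$ and $\mathcal H_*$ are $O(\log(T+1))$. The implied constants involve only the quantities listed in the theorem. Since $\log(T+1)\le\min\{\mathcal L,\sqrt T\}$, every term of (17) is $O(\sqrt T\,\mathcal L)$, uniformly in $T\ge1$ and $\delta\in(0,1)$. This proves (4). ∎
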